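# Approximating max-min fair rates is as hard as exact linear programming, up to sharp thresholds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The max-min fair rates of $k$ splittable traffic streams can be estimated by examining each stream alone in the empty network. This estimate is shown to be accurate within the factor $1+(k-1)n/2$ in a directed network with $n$ nodes, $2k-1$ in an undirected network, and $pk$ when each stream has at most $p$ listed paths.

The main result is that these factors are essentially thresholds. Exact feasibility of an arbitrary system of linear inequalities reduces in nearly linear time to estimating a single fair rate within:

- $1-\varepsilon$ times the first factor, for every $k\ge3$;
- any factor below $\max\{3/2,\,2k-25\}$ in undirected networks, for every $k\ge4$;
- $1-\varepsilon$ times the third factor, for every $p\ge2$ and unbounded $k$.

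For fixed $k$ and polynomially bounded integer capacities, a converse reduction is given in the first two models. It uses a linear formulation of max-min fairness that needs neither integer variables nor prescribed weights.

## 1. INTRODUCTION

When a network cannot carry all offered traffic, a routing method must decide how much each stream receives. Absolute fairness maximises one rate common to all streams. Max-min fairness (MMF) [1] continues from there: it maximises the second smallest rate, then the third, and so on.

Tomaszewski [2] computes the MMF vector of a general convex problem from a quadratic number of sub-problems. He concludes that MMF adds little to the difficulty of the underlying problem. Linear programmes are treated in Reference [3], and streams with a common origin in Reference [4]. These methods solve their sub-problems exactly.

In large networks one would rather use approximations, and for absolute fairness they are cheap. With a fixed number of streams and fixed $\varepsilon>0$, the common rate is found within the factor $1+\varepsilon$ by polylogarithmically many minimum cost flow computations [5]. This takes almost linear time [6]. For MMF, traffic engineering systems aim at rates that lie within a given factor above or below the fair ones [7, 8]. Their methods still rely on general linear programming.

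Two known facts suggest a difficulty. Fair rates on fixed paths can be exponentially sensitive to small changes [9]. Also, directed two-commodity flow is as hard as linear programming [10], even under nearly linear time reductions when a polynomially small error is required [11]. Neither fact excludes a fast algorithm that finds every fair rate within a factor of 2, or of $\sqrt n$.

This paper shows that such an algorithm would solve every linear feasibility problem exactly in about the same time. It also locates the factor at which this stops being true. In the table, $k$ is the number of streams, $n$ is the number of nodes, and $\varepsilon>0$ is any constant.

| Routing model | Attained by examining each stream alone | As hard as exact linear feasibility |
|---|---|---|
| Directed | $1+(k-1)n/2$ | $1-\varepsilon$ times this factor, for every $k\ge3$ |
| Undirected | $2k-1$ | any factor below $\max\{3/2,2k-25\}$, for every $k\ge4$ |
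| At most $p$ listed paths per stream | $pk$ | $(1-\varepsilon)pk$, for every $p\ge2$ and unbounded $k$ |

Thus, with three streams in a directed network, the smallest fair rate is easy to approximate within $1+\varepsilon$. Approximating the largest one within $o(n)$ is as hard as exact linear programming.

Two restrictions should be noted. First, the hardness results are reductions, not unconditional time bounds. For comparison, the interior point bound of Reference [12], taken with the accuracy needed for an exact answer, is more than cubic in the input length. Second, the results concern closeness to the fair rates from both sides. They do not apply to allocations that merely give every stream *at least* some fraction of its fair rate.

Three questions are answered below. How much can be learned about a fair rate while ignoring the other streams? What does a better estimate cost? Is that cost also sufficient?

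## 2. PROBLEM AND ALGORITHM

A network has $n$ nodes and $E$ links with capacities $c_e>0$. Parallel links are allowed. Stream $j=1,\dots,k$ has an origin $s_j$, a destination $t_j\ne s_j$, and at least one admissible path. Three models are considered:

- In the *directed* model all simple directed paths are admissible.
- In the *undirected* model all simple paths are admissible, and the two directions of a link share its capacity.
- In the *listed* model each stream comes with at most $p$ admissible simple paths.

A routing assigns non-negative flows to admissible paths within the capacities. The rate $y_j$ is the total flow of stream $j$. The attainable rate vectors form a polytope $Y$.

The *fair vector* $r\in Y$ is the vector whose non-decreasing rearrangement is lexicographically greatest. It is unique [2], and it has the usual property

$$y\in Y,\quad y_j>r_j\quad\Longrightarrow\quad \text{there is } i \text{ with } r_i\le r_j \text{ and } y_i<r_i. \tag{2.1}$$

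Indeed, if there were no such $i$, a small step from $r$ towards $y$ would improve the sorted vector.

**Problem 1:** Estimation of fair rates within a factor $\alpha$.

Given a network and its streams, find numbers $u_j$ with $r_j\le u_j\le\alpha r_j$.

Rates that lie within a factor $\gamma$ above or below the fair ones solve Problem 1 with $\alpha=\gamma^2$, after multiplication by $\gamma$.

**Problem 2:** Exact linear feasibility.

Given an integer system $Ax\le b$, written as a list of non-zero entries with $L$ bits in total, decide whether it has a real solution.

Nothing is assumed about the conditioning of this system or the size of its solutions. *Nearly linear time* means the input length multiplied by a power of its logarithm.

The algorithm against which all others will be compared is the following.

**Algorithm 1: Estimates the fair rates one stream at a time.**

Step 1: For each $j$, disregard all streams except $j$.

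Step 2: In the directed and undirected models, let $u_j$ be the value of a maximum flow from $s_j$ to $t_j$. In the listed model, let $u_j$ be the sum, over the paths of $j$, of the smallest capacity on the path.

For polynomially bounded integer capacities, each maximum flow takes $E^{1+o(1)}$ time [6].

The converse reduction will use ordered outcomes [13]. The sum of the $h$ smallest components of $y$ equals

$$\max\Big\{h\eta-\sum_j\delta_j\;:\;\delta_j\ge\eta-y_j,\ \ \delta_j\ge0\Big\}. \tag{2.2}$$

Hence $r$ is obtained by lexicographic maximisation of $k$ linear functions over a polyhedron. Such functions can be merged into one by means of widely separated weights [14]. As Reference [2] points out, this causes numerical problems. In Proposition 7 the weights are unknowns of a linear system, so they need not be supplied.

## 3. PROOF AND COMPLEXITY

The accuracy of Algorithm 1 is established first.

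**Proposition 1:** Algorithm 1 solves Problem 1 with $\alpha=1+(k-1)n/2$ in the directed model, $\alpha=2k-1$ in the undirected model, and $\alpha=pk$ in the listed model.

*Proof.* Clearly $r_j\le u_j$. Fix $j$, and put
$$I=\{i\ne j:r_i\le r_j\},\qquad R=\sum_{i\in I}r_i\le(k-1)r_j .$$
By (2.1), no routing gives stream $j$ more than $r_j$ while giving every $i\in I$ the rate $r_i$.

*Directed model.* Route the streams of $I$ alone. By the max-flow min-cut theorem, some cut from $s_j$ to $t_j$ has remaining capacity at most $r_j$. A simple path crosses this cut forwards at most $n/2$ times. Thus $u_j\le r_j+Rn/2$.

*Listed model.* Route the streams of $I\cup\{j\}$ alone at their fair rates. Every path of $j$ must contain a saturated link. The capacity of that link is at most $r_j+R\le kr_j$, so $u_j\le pkr_j$.

*Undirected model.* The standard length criterion [15, Chapter 70] states that $y\ge0$ is attainable if and only if
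$$\sum_ec_e\lambda_e\ge\sum_iy_i\operatorname{dist}_\lambda(s_i,t_i)$$
for all link lengths $\lambda\ge0$. Fix $\lambda$ and put
$$D=\operatorname{dist}_\lambda(s_j,t_j),\qquad \pi(v)=\min\{\operatorname{dist}_\lambda(s_j,v),D\}.$$
For a link $e=vw$ put $\lambda'_e=\lambda_e-|\pi(v)-\pi(w)|\ge0$. Summing potential differences along a maximum flow of stream $j$ gives $\sum_ec_e(\lambda_e-\lambda'_e)\ge u_jD$.

Next, for every $i$,
$$\operatorname{dist}_{\lambda'}(s_i,t_i)\ge\operatorname{dist}_\lambda(s_i,t_i)-2D.$$
To see this, take a path from $s_i$ to $t_i$. If $\pi=D$ at all its nodes, its two lengths agree. Otherwise let $v$ be its first node with $\pi(v)<D$. The two lengths of the part ending at $v$ differ by at most $D-\pi(v)$. So $\operatorname{dist}_\lambda(s_i,s_j)$ is at most the $\lambda'$-length of this part plus $D$. The same holds for $t_i$ and the part starting at the last such node. Adding the two bounds proves the inequality.

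Now apply the length criterion to the streams of $I$ with the lengths $\lambda'$. This gives
$$\sum_ec_e\lambda_e\ \ge\ \sum_{i\in I}r_i\operatorname{dist}_\lambda(s_i,t_i)+(u_j-2R)D .$$
Since $\lambda$ was arbitrary, the rate $u_j-2R$, if positive, is attainable together with the rates of $I$. Hence $u_j\le r_j+2R\le(2k-1)r_j$. ∎

The reductions start from a normal form of Problem 2. The binary expansion of coefficients follows References [10, 11]. Hardness of approximation for general linear programmes goes back to Reference [16].

A *literal* is a variable $v$ or its complement $1-v$. A *clause* $C$ requires a given sum of literals to be at least a number $d_C$.

**Proposition 2:** From an instance of Problem 2 one can construct, in nearly linear time, a system of $Q=O(L)$ clauses in $N=O(L)$ variables ranging over $[0,1]$. Each clause has three literals of distinct variables and $d_C\in\{1,2\}$. One variable $z$ is distinguished, and the following hold.

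(a) The zero vector is a solution.

(b) If the instance is feasible, some solution has $z=1$.

(c) If the instance is infeasible, every solution has $z=0$.

*Proof.* Splitting variables and adding slacks gives an equivalent system $A'x=b$, $x\ge0$. Let $L'=O(L)$ be the total number of binary digits in the non-zero entries of $(A',b)$. The product of the numbers $1+|\text{entry}|$ is at most $2^{L'}$. This product bounds every subdeterminant and every row sum of absolute values. So a feasible system has a basic solution with components at most $2^{L'}$.

Introduce $\tau\ge0$. Write each row of $A'x=\tau b$ as an equality of two sums with positive coefficients, and expand the coefficients in binary. Generate the required multiples of $x_j$ and $\tau$ by repeated doubling. Add the terms one at a time, with a new variable for every result. A variable satisfying $v+v=v$ represents zero, which allows empty sums and equalities to be expressed.

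The outcome is a system of $O(L)$ equations of the form $v+v'=v''$ in non-negative variables. It has a solution with $\tau>0$ exactly when the instance is feasible. In that case it has one with $\tau=1$ and all variables at most $2^H$, where $H=2L'$. By homogeneity it then has one with $\tau=2^{-H}$ and all variables at most 1. Append $H$ further doublings of $\tau$, and call the last result $z$.

To make the variables of each equation distinct, add new variables with $o+o_1=o_2$ and $o+o_2=o_1$. These equations force $o=0$. Replace each occurrence of an old variable $v$ by a fresh copy $\hat v$, defined by $v+o=\hat v$.

Finally, replace every equation $v+v'=v''$ by the two clauses
$$v+v'+(1-v'')\ge1,\qquad (1-v)+(1-v')+v''\ge2. \tag{3.1}$$
Properties (a)–(c) follow. ∎

Put $\Delta=\sum_Cd_C=3Q/2$. For a positive integer $B$, a directed acyclic network called the *core* is defined next. Its pairs of parallel paths are taken from the satisfiability reduction of Even, Itai and Shamir [17]. Here they carry fractional values.

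1. Add a special clause $C^*$, consisting of $B$ occurrences of $z$, with $d_{C^*}=B$.
2. Take nodes $g_0,\dots,g_N$. Join $g_{h-1}$ to $g_h$ by two internally disjoint paths, one for each literal of the $h$-th variable. The path of a literal with $l$ occurrences has $2l+1$ links of capacity 1. Its even-numbered links are *marked*, one for each occurrence.
3. Take nodes $\sigma$ and $\omega$, and a node for every clause. For each marked link, add unit links from $\sigma$ to its tail and from its head to the node of its clause.
4. Join each clause node $C$, including $C^*$, to $\omega$ by a link of capacity $d_C$.
5. Add nodes $a,a'$ and links $\sigma\to a$ and $a'\to C^*$ of capacity $B$.

The core has $O(L+B)$ links. Later constructions will connect $a$ to $a'$ by a *bypass*.

A *setting flow* is a flow of size 1 from $g_0$ to $g_N$ along directed paths of the core. A *testing flow* is a flow of size $B+\Delta$ from $\sigma$ to $\omega$ along directed paths of the core, which may also use the bypass.

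**Proposition 3:** Consider a setting flow and a testing flow that together respect the capacities of the core.

(a) Such flows always exist with $B$ units on the bypass.

(b) If Problem 2 is feasible, they exist with no flow on the bypass.

(c) If Problem 2 is infeasible, the bypass must carry $B$ units.

*Proof.* Given a solution of the clauses, put the setting flow $1-\ell$ on the path of each literal $\ell$. This leaves capacity $\ell$ on each marked link of that path. Every ordinary clause node can therefore receive $d_C$ units from $\sigma$. For the zero solution, supply $C^*$ through the bypass. For a solution with $z=1$, supply it through its own marked links. This proves (a) and (b).

Conversely, the setting flow cannot leave the paths of the literals, because clause nodes lead only to $\omega$. It thus defines values in $[0,1]$ such that the path of each literal $\ell$ carries $1-\ell$.

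The testing flow saturates all links into $\omega$. It reaches the head of a marked link only through that link, where capacity $\ell$ remains. Hence the values satisfy all ordinary clauses. In the infeasible case $z=0$, so $C^*$ receives all its $B$ units from $a'$. ∎

One observation is used in all three reductions. Suppose that each stream $i<k$ has a *nominal rate* $\rho_i\le\rho$ that it cannot exceed, and that $(\rho_1,\dots,\rho_{k-1},\rho)\in Y$. Then

$$r_i=\rho_i\ \text{ for } i<k,\quad\text{and } r_k \text{ is the largest rate compatible with these rates.} \tag{3.2}$$

Indeed, suppose $r_j<\rho_j$ for some $j<k$. Applying (2.1) to the above vector $y$ gives an $i$ with $y_i<r_i\le r_j<\rho$. This is impossible both for $i<k$ and for $i=k$. The claim about $r_k$ then follows from (2.1) as well.

An instance is said to *encode Problem 2 with gap $\beta$* if, for a known number $\rho>0$,
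$$r_k=\rho\ \text{ when Problem 2 is infeasible},\qquad r_k\ge\beta\rho\ \text{ when it is feasible}.$$
An estimate of $r_k$ within any factor smaller than $\beta$ then decides Problem 2. The next three assertions are the main results.

**Proposition 4:** Fix $\varepsilon\in(0,1)$. For every $k\ge3$, Problem 2 can be encoded with gap at least $(1-\varepsilon)\big(1+(k-1)n/2\big)$ in a directed acyclic network with $k$ streams. The network has $O(L+k)$ links and integer capacities $O(kL)$. It is constructed in time nearly linear in $L+k$.

*Proof.* Take the core with $B=\lceil2\Delta/\varepsilon\rceil$. Put $\rho=B+\Delta$ and $K=(k-1)B$. New links have capacity $K$ unless another value is stated.

Let the bypass be a directed path from $a$ to $a'$. It passes first through links $e_1,\dots,e_{k-2}$ of capacity $B$, and then through links $b_1,\dots,b_M$. These links are pairwise node-disjoint and are joined by connecting links. The streams are as follows.

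- Stream $k-1$ goes from $\sigma$ to $\omega$. Its nominal rate is $\rho$.
- Each stream $i\le k-2$ has new terminals and a link $s_i\to s_i'$ of capacity $B$. Links lead from $s_i'$ to the tails of $e_i$ and $b_1$, and from the heads of $e_i$ and $b_M$ to $t_i$. The nominal rate is $B$.
- Stream 1 has, in addition, unit links $s_1\to g_0$ and $g_N\to t_1$. Its nominal rate is raised to $B+1$.
- Stream $k$ has new terminals and a link $s_k\to t_k$ of capacity $\rho$. For every $l\le M$, links lead from $s_k$ to the tail of $b_l$ and from the head of $b_l$ to $t_k$.

The network is acyclic. Nominal rates cannot be exceeded, because of the capacities leaving $s_i$ and entering $\omega$.

Take the flows of Proposition 3(a). Send $B$ units of each stream $i\le k-2$ through $b_1,\dots,b_M$, and send stream $k$ on its direct link. This attains all nominal rates and the rate $\rho$ for stream $k$. So (3.2) applies.

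If Problem 2 is feasible, take the flows of Proposition 3(b) and send $B$ units of stream $i$ through $e_i$. All links $b_l$ remain free, so $r_k\ge\rho+MK$.

Suppose it is infeasible, and consider any routing with the nominal rates. Stream 1 sends one unit into $g_0$. This unit can reach $t_1$ only through $g_N$, so it is a setting flow. Stream $k-1$ is a testing flow. By Proposition 3(c), it sends $B$ units to $a'$.

These units traverse the whole bypass, since the side entrances cannot be reached from $\sigma$. They saturate every $e_i$. Consequently each stream $i\le k-2$ sends its $B$ units from $s_i'$ through all of $b_1,\dots,b_M$. Every $b_l$ then carries $(k-1)B=K$, and $r_k=\rho$.

The gap is $1+(k-1)MB/(B+\Delta)$. The number of nodes is $n=2M+n_0$, where $n_0=O(L+k)$ does not depend on $M$. Choose $M=\lceil n_0/\varepsilon\rceil$. Then both $B/(B+\Delta)$ and $2M/n$ are at least $1-\varepsilon/2$, which gives the stated gap. ∎

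In an undirected network the directions have to be enforced by saturation. The device used for this is the passage from acyclic Eulerian instances to undirected ones [18]. To approach the factor $2k$, each unit of competing traffic must also cost the last stream two units. A wheel-shaped subnetwork achieves this.

**Proposition 5:** For every $k\ge4$, Problem 2 can be encoded with gap at least $\max\{3/2,\,2k-25\}$ in an undirected network with $k$ streams. The network has $O(L+k)$ links and integer capacities $O(kL)$. It is constructed in time nearly linear in $L+k$.

*Proof.* Some links will be given an orientation, which serves only the analysis. Every stream $i<k$ has its own origin, attached by one oriented link of capacity $\rho_i$. Hence nominal rates cannot be exceeded.

*Balancing the core.* Take the core with $B=6Q$ and keep its orientations. Attach setting traffic of total rate 1 at $g_0$, with destination $g_N$. Attach testing traffic of total rate $B+\Delta$ at $\sigma$, with destination $\omega$.

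The *excess* of a core node is its incoming capacity, less its outgoing capacity, less the nominal traffic ending there. Add nodes $F$ and $F'$. Join $F$ to each node of negative excess, and each node of positive excess to $F'$, by an oriented link whose capacity is the absolute value of the excess. In particular, this creates links $F\to a'$ and $a\to F'$ of capacity $B$.

The negative excesses occur at $g_0$, at the heads of marked links, at $\sigma$, and at $a'$. Their absolute values add up to
$$\Phi=1+(3Q+B)+(3Q+B-\Delta)+B=4B-\Delta+1\le4B .$$
The positive excesses have the same sum. Attach *filling* traffic of total rate $\Phi$ at $F$, with destination $F'$.

The bypass will be an unoriented path from $a$ to $a'$. Given the flows of Proposition 3(b), the unused capacity of the oriented links described so far forms a routing of the filling traffic. The same holds for the flows of Proposition 3(a), provided that $B$ units of filling traffic are sent along the bypass from $a'$ to $a$.

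*Saturation.* Both networks constructed below have the following two properties.

(i) At each node, the incoming oriented capacity less the outgoing oriented capacity equals the nominal traffic ending there less that starting there.

(ii) Contracting the unoriented links leaves an acyclic graph.

By (ii), there is a potential $\pi$ that is equal at the ends of each unoriented link and increases strictly along each oriented link. By (i),
$$\sum_{e=(v,w)\ \text{oriented}}c_e\big(\pi(w)-\pi(v)\big)=\sum_{i<k}\rho_i\big(\pi(t_i)-\pi(s_i)\big). \tag{3.3}$$
Give each link the absolute difference of its end potentials as its length. Every path of stream $i$ has length at least $\pi(t_i)-\pi(s_i)$.

So in any routing with the nominal rates, (3.3) forces the streams $i<k$ to saturate every oriented link and to traverse it only forwards. Stream $k$ can use only unoriented links.

Suppose now that Problem 2 is infeasible. Neither setting nor testing paths can reach $F$ or return from $F'$. The links added below give the testing traffic no other way from $a$ to $a'$. Proposition 3(c) therefore applies. The testing traffic carries $B$ units along the whole bypass and saturates $a'\to C^*$.

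The link $F\to a'$ is also saturated, and only filling traffic can reach it. This traffic can get to $F'$ only by following the bypass back to $a$. Hence

$$\text{in the infeasible case, testing and filling traffic load every bypass link with at least } 2B. \tag{3.4}$$

*Gap $3/2$.* Let the bypass be a single link of capacity $6B$, and let stream $k$ go from $a$ to $a'$. Use one stream each for the setting, testing and filling traffic. Properties (i) and (ii) hold, and (3.2) applies with $\rho=4B$. By (3.4), $r_k=4B$ in the infeasible case. In the feasible case $r_k=6B$.

This uses four streams. Further streams can always be added on separate unit links. The assertion is thus proved for $k\le13$.

*Gap $2k-25$.* Let $k\ge14$, and let $q$ be the largest odd integer with $2q+10\le k$. Put $\rho=B$. Divide the setting, testing and filling traffic into one, two and four streams respectively, with positive integer nominal rates at most $B$.

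Let the bypass be the path
$$a,\ x_0,\ x_0',\ x_1,\ x_1',\ \dots,\ x_q,\ x_q',\ a',$$
with all capacities $2B$. Add an unoriented *wheel* consisting of:

- a cycle with nodes $0,\dots,2q-1$, read modulo $2q$, and links of capacity $B$;
- spokes of capacity $2B$, from the even nodes to $s_k$ and from the odd nodes to $t_k$;
- a link $s_kt_k$ of capacity $(2q+1)B$.

For each $h=0,\dots,q$, add oriented links $x_h\to h$ and $x_h'\to h+q$ of capacity $B$. Add also a pair of streams of nominal rate $B$:

- The first enters at $x_h$ and has its own destination, attached to node $h+q$.
- The second enters at $x_h'$ and has its own destination, attached to node $h$.

The attaching links are oriented and have capacity $B$. There are now $7+2(q+1)+1=2q+10$ streams, and (i) and (ii) hold.

To verify (3.2), take the flows of Proposition 3(a) and let all pairs descend directly to the wheel. For $h<q$, the pair crosses between $h$ and $h+q$ over two spokes and the link $s_kt_k$. This is possible because $q$ is odd. The two streams with $h=q$ use the two halves of the cycle. Capacity $B$ remains on $s_kt_k$ for stream $k$.

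If Problem 2 is feasible, the bypass need not carry testing or filling traffic. Each pair crosses on its link $x_hx_h'$ and uses no link of the wheel. Stream $k$ takes the whole link $s_kt_k$. It also sends $2B$ to each even node, from where $B$ goes to each neighbour and on to $t_k$. Thus $r_k\ge(4q+1)B$.

If Problem 2 is infeasible, the bypass is full by (3.4). Each pair must then carry $2B$ between $h$ and $h+q$ inside the wheel. Give the spokes length $(q-1)/2$ and all other wheel links length 1.

A path between $h$ and $h+q$ has length at least $q$. Indeed, it either stays on the cycle, or uses at least two spokes and, by parity, at least one link of length 1. A path from $s_k$ to $t_k$ has length at least 1. Comparing flow with capacity gives
$$r_k+2B(q+1)q\ \le\ (2q+1)B+2q\cdot2B\cdot\frac{q-1}{2}+2qB\ =\ B+2B(q+1)q .$$
Hence $r_k=B$. Since $2q+10\ge k-3$, the gap $4q+1$ is at least $2k-25$. ∎

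**Proposition 6:** Fix $p\ge2$ and $\varepsilon\in(0,1)$. In the listed model, Problem 2 can be encoded in nearly linear time with gap at least $(1-\varepsilon)pk$. The number of streams, the total length of the listed paths and the integer capacities are all $O(L)$.

*Proof.* Put $B=\lceil(N+1)/\varepsilon\rceil$. Extend the system of Proposition 2 by copies $z_1,\dots,z_B$ of $z$, using the clauses (3.1) for the equations $z+o=z_i$.

Give each variable a stream with two paths, one for each of its literals. The two paths share an access link of capacity 1. At the nominal rate 1, write the flow on the path of $\ell$ as $1-\ell$. For each clause $C$, create a link of capacity $3-d_C$ that lies on the paths of its three literals. The capacity constraint of this link is exactly the clause.

Create $p$ more links of capacity $B+1/p$. Each of them lies on the paths of all the literals $z_1,\dots,z_B$. The last stream has $p$ paths, one through each of these links. To realise this structure as a network, order the shared links and let each path visit its links in that order. Private links of capacity $B+1$ connect them.

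The zero solution shows that (3.2) applies with $\rho=1$. In the infeasible case all $z_i$ vanish, so $r_k=1$. In the feasible case all $z_i$ can equal 1, so $r_k=pB+1$. As $k=N+B+1$, we have $B\ge(1-\varepsilon)k$. Multiplying all capacities by $p$ makes them integers. ∎

In all three constructions, stream $k$ has the largest fair rate. The results therefore hold equally for estimating the sorted fair vector.

The converse reduction rests on the next assertion. Its chain of slack vectors is similar in spirit to the chain of constraints in Ramana's extended dual [19].

**Proposition 7:** Let $P=\{x:Ax\le b\}$, and let $f_1,\dots,f_k$ be vectors. A point $x$ maximises $(f_1^Tx,\dots,f_k^Tx)$ lexicographically over $P$ if and only if $x=x^k$ in some solution of the following linear system. Here $h=1,\dots,k$ and $W^0=0$.

$$
\begin{aligned}
&S^h=\tau_hb-Ax^h,\qquad S^1\ge\dots\ge S^k\ge0,\qquad \tau_h\ge1,\qquad\tau_k=1,\\
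&W^h\ge0,\qquad A^T(W^h-W^{h-1})=\tau_hf_h,\qquad b^T(W^h-W^{h-1})=f_h^Tx^h .
\end{aligned}\tag{3.5}
$$

*Proof.* In any solution, $(W^h-W^{h-1})^TS^h=0$. Hence
$$0\le(W^h)^TS^h=(W^{h-1})^TS^h\le(W^{h-1})^TS^{h-1}.$$
By induction all these products vanish. Since $0\le S^k\le S^h$, also $(W^h)^TS^k=0$.

By complementary slackness, $x^k$ maximises over $P$ the objective $A^TW^h=\tau_1f_1+\dots+\tau_hf_h$, for every $h$. A lexicographically better point, first differing in objective $h$, would contradict this.

Conversely, let $x$ be a lexicographic maximiser. The cone of feasible directions at $x$ has finitely many generators $g$. For each of them, $(f_1^Tg,\dots,f_k^Tg)$ is lexicographically non-positive. Put $\tau_h=\Theta^{k-h}$. For sufficiently large $\Theta$,
$$(\tau_1f_1+\dots+\tau_hf_h)^Tg\le0$$
for all $h$ and all generators $g$.

Farkas' lemma now gives vectors $W^h\ge0$, supported on the rows active at $x$, with $A^TW^h=\tau_1f_1+\dots+\tau_hf_h$. Together with $x^h=\tau_hx$, they satisfy (3.5). ∎

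The coefficients of (3.5) are, up to sign, the input data and the number 1. Its solutions, however, may be large.

**Proposition 8:** Fix $k$ and $\varepsilon>0$, and let the capacities be polynomially bounded integers. Problems 1 and 2 reduce to each other in nearly linear time, with logarithmically many calls, in each of the following cases:

(a) the directed model with $k\ge3$ and $1+\varepsilon\le\alpha\le(1-\varepsilon)\big(1+(k-1)n/2\big)$;

(b) the undirected model with $k\ge4$ and $1+\varepsilon\le\alpha<\max\{3/2,2k-25\}$.

*Proof.* Proposition 4, used with $\varepsilon/2$, and Proposition 5 reduce Problem 2 to one call of Problem 1.

For the other direction, take the link-flow formulation of $Y$. Add the variables of (2.2) for $h=1,\dots,k$, and apply Proposition 7. The resulting system has $O(k^2E+k^3)=O(E)$ non-zero entries. In every solution, the rates contained in $x^k$ equal $r$. Adding one inequality therefore turns the question whether $r_j\ge\gamma$ into an instance of Problem 2 of nearly linear length.

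Every stream can send $1/k$ along one path simultaneously. So each $r_j$ lies between $1/k$ and the total capacity. Binary search finds it within the factor $1+\varepsilon$ after $O(\log E)$ tests. ∎

The directed construction also has an unconditional consequence. Propositions 3 and 4 do not depend on the length of the clauses. Apply them with $k=3$ to a chain of $H$ doublings from $\tau$ to $z$, together with the clause $1-\tau\ge1-\gamma$. Use the same $B$, $M$ and $\rho$ for both $\gamma=0$ and $\gamma=2^{-H}$.

The two resulting networks have $O(H)$ links and differ only in one capacity, which is $1$ in the first and $1-2^{-H}$ in the second. Yet their largest fair rates differ by a factor $\Omega(n)$. Thus, even with three streams, a constant-factor estimate may require the capacities to be known to a linear number of bits.

The analysis leaves open the cases of two streams in a directed network and three streams in an undirected one. It also leaves open the exact additive constant in the undirected threshold.
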